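# A short proof for feasible GLS estimation in panel nonparametric regression with fixed effects

Claude

*Autonomous unpublished manuscript*

*JEL classification:* C13, C14, C23

*Keywords:* Panel data; Nonparametric regression; Cross-sectional dependence; Generalized least squares; Strong mixing

**Abstract.** Feasible generalized least squares (GLS) in the panel model of Lee and Robinson (2015) requires a conditional covariance matrix to be estimated from nonparametric residuals. We obtain the convergence rate of this estimate by integration by parts, without U-statistics. The conditions are strong mixing, smoothness and moment conditions, a Lipschitz kernel for the preliminary regression, and restrictions on the bandwidths. The preliminary estimate enters the rate only through the square of its own rate. Asymptotic equivalence of feasible and infeasible GLS follows under bounds on the inverse covariance matrix, the GLS weights and the fixed effects, and a joint restriction on the bandwidths and the cross-sectional size.

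## 1. Introduction

Cross-sectional dependence in a panel can be used to improve the precision of nonparametric estimates. Robinson (2012) showed this for a common trend. Lee and Robinson (2015), henceforth LR, did so for the model

$$Y_{it}=\lambda_i+m(Z_t)+U_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T. \tag{1}$$

Here the $\lambda_i$ are nonrandom fixed effects, $m$ is an unknown function of a common $q$-vector $Z_t$, and the disturbances may be dependent in both directions and conditionally heteroscedastic. We take their main result to be the justification of feasible GLS in their Theorems 6 and 7. This consists of a rate for a residual-based estimate of the conditional covariance matrix, and the consequent equivalence of the feasible and infeasible estimates of $m$.

The difficulty lies in local averages of $U_{it}\{\tilde m(Z_t)-m(Z_t)\}$, where $\tilde m$ is a preliminary kernel estimate. The second factor depends on the whole sample and has a random denominator. Applying the Cauchy–Schwarz inequality to the sum over $t$ gives only the rate of $\tilde m$, whereas something of smaller order is needed. LR develop a decomposition of U-statistics of order up to four under serial dependence (their Lemma 6). Fan and Yao (1998) had treated residual-based variance estimation for a single absolutely regular series. We know of no later simplification of LR's argument.

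The present paper writes the stochastic error of $\tilde m$ at $Z_t$ as an integral of that error and its mixed derivatives over a small cube. The troublesome average then becomes an integral, over a nonrandom point $y$, of products of two quantities with known second-moment bounds. We apply the Cauchy–Schwarz inequality at each $y$, so the dependence between the two quantities is irrelevant. No U-statistic, Hoeffding decomposition or absolute regularity is needed, and the random denominator is not expanded. The only mixing results quoted are Davydov's covariance inequality and Rio's moment inequality for ordinary sums.

The device has precedents. Beutner and Zähle (2014) treated V-statistics of dependent data by integration by parts, while Zhou (2014) and Shen et al. (2020) separated their arguments by Fourier methods. Andrews (1991) and Hansen (1996) exploited smoothness to control empirical processes of dependent data. What we add is to integrate by parts at the scale of the bandwidth, and to do so for the ratio $\tilde m$ itself.

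One qualification concerns the comparison with LR. Their text was available to us only through their Assumption 7. The estimates and conclusions of their later sections are rendered from recollection, and we have not been able to check that their later conditions imply our Assumptions 8–13 and the side conditions of Theorem 2. Our statements and proofs do not rely on that recollection.

Section 2 defines the preliminary estimate and lists the basic conditions. Section 3 gives the rate for the covariance estimate, and Section 4 applies it to feasible GLS. Appendix A proves the theorems, using four lemmas proved in Appendix B.

## 2. Simple nonparametric regression estimation

Limits are taken as $T\to\infty$, with $N=N_T$ fixed or not, and the point $z\in\mathbb R^q$ is fixed. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The letter $C$ denotes a generic constant that does not depend on $i,j,N,T$. A subscript $A$ indicates averaging over the index it replaces, and $Y_{\cdot t}$, $U_{\cdot t}$, $\lambda$, $1_N$ are the $N$-vectors with elements $Y_{it}$, $U_{it}$, $\lambda_i$, $1$.

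Under the normalization $\sum_i\lambda_i=0$ we have $\bar Y_{At}=m(Z_t)+\bar U_{At}$. The preliminary estimate is

$$\tilde m(x)=\frac{\sum_t K((Z_t-x)/a)\,\bar Y_{At}}{\sum_t K((Z_t-x)/a)},\qquad K(u)=\prod_{j=1}^q k(u_j).$$

As in LR, $\mathcal K_s$ is the class of even $k$ such that $\int k=1$, $\int u^jk(u)\,du=0$ for $0<j<s$, $u^sk(u)$ is integrable with positive integral, and $(1+|u|^{s+1})|k(u)|$ is bounded.

**Assumption 1.** For every $i$, the process $(Z_t',U_{1t},\dots,U_{it})'$ is stationary with strong mixing coefficients at most $\alpha(j)$. The sequence $\alpha(j)$ is nonincreasing, and $\sum_{j\ge J}\alpha(j)^{1-2/\mu}=O(J^{-1})$ for some $\mu>2$.

**Assumption 2.** $E(U_{it}\mid Z_t)=0$ almost surely, for all $i$.

**Assumption 3.** $Z_t$ has a continuous density $f$, and $f(z)>0$.

**Assumption 4.** The derivatives of total order $s$ of $f$ and $m$ exist and are bounded.

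**Assumption 5.** The conditional covariances $\omega_{ij}(x)=E(U_{it}U_{jt}\mid Z_t=x)$ are continuous, and bounded uniformly in $i,j$.

**Assumption 6.** $k\in\mathcal K_s$, with $s\ge2$.

**Assumption 7.** $a\to0$ and $Ta^q\to\infty$.

These are LR's Assumptions 1–7, with $f(z)>0$ made explicit and with $O$ in place of their $o$ in Assumption 1.

## 3. Covariance estimation

Let $\Omega$ be the $N\times N$ matrix with elements $\omega_{ij}(z)$. Form the residuals

$$\hat U_{it}=Y_{it}-\bar Y_{iA}+\bar Y_{AA}-\tilde m(Z_t).$$

Given a second bandwidth $h$ and a kernel $L(u)=\prod_j\ell(u_j)$, put

$$\pi_t=\frac1{Th^q}L\Big(\frac{Z_t-z}{h}\Big),\qquad 
\hat\Omega=(\hat\omega_{ij}(z))=\frac{\sum_t\pi_t\hat U_{\cdot t}\hat U_{\cdot t}'}{\sum_t\pi_t}.$$

Let $\tilde\Omega$ be the same expression with $U_{\cdot t}$ in place of $\hat U_{\cdot t}$. Terms with $\pi_t=0$ are omitted. Estimates may be given any value when a required inverse does not exist; the proofs show that this has probability tending to zero.

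**Assumption 8.** The density $f$ and the joint densities of $(Z_t,Z_{t+j})$, $j\ge1$, are bounded by $C$.

**Assumption 9.** The kernel $k$ is Lipschitz. For some $\nu>1$, a version $\dot k$ of its derivative satisfies $|k(u)|+|\dot k(u)|\le C(1+|u|)^{-\nu}$.

Assumption 9 is of the kind used by Hansen (2008) for uniform convergence of kernel estimates. It holds with every $\nu$ for the Gaussian and Epanechnikov kernels and their usual higher-order versions. It excludes the uniform kernel as a choice of $k$, though not of $\ell$.

**Assumption 10.** $E|m(Z_t)|^\mu+E|U_{it}|^\mu\le C$, and $E(|U_{it}|^{2\mu}\mid Z_t=x)\le C$ for $x$ in a fixed bounded neighbourhood of $z$. If $\nu<q$, then also $f(x)\{|m(x)|^\mu+E(|U_{it}|^\mu\mid Z_t=x)\}\le C$ for all $x$.

The last requirement is void when $q=1$, and for Gaussian or compactly supported kernels.

**Assumption 11.** $\ell\in\mathcal K_p$ has bounded support, $h\to0$ and $Th^q\to\infty$. In a fixed neighbourhood of $z$, the derivatives of $f$ and of the $\omega_{ij}$ up to total order $p$ exist and are bounded by $C$.

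**Assumption 12.** $\alpha(j)=O(j^{-\kappa})$ and $T^\theta a^q\to\infty$, for some $\kappa>2$ and $0<\theta<\kappa/(\kappa+2)$.

Assumption 1 already gives $\alpha(j)=O(j^{-2\mu/(\mu-2)})$, so Assumption 12 is automatic if $Ta^{2q}$ is bounded away from zero. Under geometric mixing any $\theta<1$ is allowed.

Define

$$\rho=a^s+(Ta^q)^{-1/2},\qquad R=h^p+(Th^q)^{-1/2}+\rho^2 .$$

A subscript $\mathcal I$ on a matrix selects the rows and columns in $\mathcal I$.

**Theorem 1.** *Let Assumptions 1–12 hold. For any sequence $N_T$ and any nonrandom sets $\mathcal I=\mathcal I_T\subset\{1,\dots,N\}$ with $n=n_T\ge1$ elements,*

$$\|\hat\Omega_{\mathcal I}-\tilde\Omega_{\mathcal I}\|=O_p\big(n\{\rho^2+\rho\,(Th^q)^{-1/2}\}\big), \tag{2}$$

$$\|\hat\Omega_{\mathcal I}-\Omega_{\mathcal I}\|=O_p(nR). \tag{3}$$

*In particular $\|\hat\Omega-\Omega\|=O_p(NR)$, and for every fixed $n\le N$, however large,*

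$$\max_{i,j\le n}|\hat\omega_{ij}(z)-\omega_{ij}(z)|=O_p(R). \tag{4}$$

If $a^{2s}+(Ta^q)^{-1}=O(h^p+(Th^q)^{-1/2})$, then $R$ can be replaced by $h^p+(Th^q)^{-1/2}$, the rate available when the disturbances are observed. No ordering of $a$ and $h$ is imposed. Since $\mathcal I_T$ can be any sequence of pairs, the bound $O_p(R)$ for a single element holds with constants uniform in $i,j$.

The maximum in (4) cannot in general be extended over a diverging number of elements. Take independent standard normal $U_{it}$, independent of i.i.d. $Z_t$, and let $N\to\infty$. Let $a^q=h^q=T^{\varepsilon-1}$, with $\varepsilon>0$ so small that $R\sim(Th^q)^{-1/2}$. By (2) and the central limit theorem, any fixed number of the variables $(\hat\omega_{ii}(z)-1)/R$ converge to independent copies of a nondegenerate normal variable. Their maximum over $i\le N$ is therefore not $O_p(1)$. For increasing $N$ the appropriate statement is (3), and this is what GLS requires.

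## 4. Feasible GLS estimation

Put

$$w=\frac{\Omega^{-1}1_N}{1_N'\Omega^{-1}1_N},\qquad v=\frac{1_N'\Omega1_N}{N^2},\qquad v^*=\frac1{1_N'\Omega^{-1}1_N},$$

and define $\hat w,\hat v,\hat v^*$ likewise from $\hat\Omega$. The infeasible and feasible GLS estimates are

$$\tilde m^*(z)=w'\tilde Y,\qquad \hat m^*(z)=\hat w'\tilde Y,\qquad\text{where}\quad 
\tilde Y=\frac{\sum_tK((Z_t-z)/a)Y_{\cdot t}}{\sum_tK((Z_t-z)/a)}.$$

The level of $m$ estimated by $\tilde m^*(z)$ corresponds to the normalization $w'\lambda=0$. The difference between the two estimates does not depend on the normalization.

**Assumption 13.** The smallest eigenvalue of $\Omega$ is at least $c>0$ for all $N$, and $NR\to0$.

**Theorem 2.** *Under Assumptions 1–13, both $\hat v/v$ and $\hat v^*/v^*$ equal $1+O_p(NR)$, and*

$$\hat m^*(z)-\tilde m^*(z)=O_p\Big(NR\,\|w\|\Big\{\|\lambda\|+\Big(\frac N{Ta^q}\Big)^{1/2}\Big\}\Big). \tag{5}$$

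*If $N\|w\|^2=O(1)$ and $\|\lambda\|^2=O(N)$, as is automatic for fixed $N$, the difference is $O_p(NR)$. If, further, $NR=o(a^s+(NTa^q)^{-1/2})$, then*

$$\hat m^*(z)-\tilde m^*(z)=o_p\big(a^s+(NTa^q)^{-1/2}\big).$$

For example, with $q=1$, $s=2$, $p=4$, $a=T^{-1/5}$ and $h=T^{-1/9}$, all the rate conditions hold when $N=o(T^{2/45})$. The first assertion of the theorem justifies substituting $\hat v$ and $\hat v^*$ in optimal bandwidths, which are proportional to $v^{1/(q+2s)}$ and $(v^*)^{1/(q+2s)}$.

## Appendix A. Proofs of theorems

Throughout, $T$ is sufficiently large. Write $\tilde m=\hat r/\hat f$, where

$$\hat f(x)=\frac1{Ta^q}\sum_tK\Big(\frac{Z_t-x}a\Big),\qquad 
\hat r(x)=\frac1{Ta^q}\sum_tK\Big(\frac{Z_t-x}a\Big)\bar Y_{At}.$$

Let $\hat f^+$ be defined as $\hat f$ but with the kernel $K^+(u)=\prod_j(1+|u_j|)^{-\nu}$. With $f_a=E\hat f$, $r_a=E\hat r$ and $m_a=r_a/f_a$, split the preliminary error into a random and a nonrandom part:

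$$e=\tilde m-m=g+g_0,\qquad g=\tilde m-m_a,\quad g_0=m_a-m .$$

For $S\subset\{1,\dots,q\}$ define

$$D_S=\prod_{j\in S}\Big(a\frac{\partial}{\partial x_j}\Big),\qquad P_S(u)=1(u\in[0,1]^q)\prod_{j\in S}(u_j-1).$$

Let $DF$ be the vector of all $2^q$ functions $D_SF$, including $D_\emptyset F=F$, and put

$$G(y)=\|D(\hat r-r_a)(y)\|+\|D(\hat f-f_a)(y)\|.$$

Finally, let $B$ be a closed cube centred at $z$, with side a constant multiple of $\max(a,h)$, that contains $x+[0,a]^q$ whenever $L((x-z)/h)\ne0$. Denote its volume by $|B|$. With $b=\min(a,h)^q$ we have $|B|\,b\le Ca^qh^q$.

Lemmas 3 and 4 provide events $\mathcal E=\mathcal E_T$ with $P(\mathcal E)\to1$ such that, for all $y\in B$,

$$|g_0(y)|\le Ca^s,\qquad EG(y)^2\le \frac C{Ta^q}, \tag{A.1}$$

$$\hat f(y)\ge f(z)/2,\qquad \hat f^+(y)\le C,\qquad\|Dg(y)\|\le CG(y)\qquad\text{on }\mathcal E. \tag{A.2}$$

**Proof of Theorem 1.** Let $U_t$ and $\hat U_t$ be the $n$-vectors of the $U_{it}$ and $\hat U_{it}$, $i\in\mathcal I$. We first show that

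$$\Big\|\sum_t\pi_te(Z_t)U_t\Big\|=O_p\big(n^{1/2}\rho\,(Tb)^{-1/2}\big),\qquad \sum_t|\pi_t|e(Z_t)^2=O_p(\rho^2). \tag{A.3}$$

The sum $\Pi=\sum_t|\pi_t|$ has bounded mean, so $\sum_t|\pi_t|g_0(Z_t)^2=O_p(a^{2s})$. Assumption 2 and Lemma 1, with $\phi(x)=a^{-s}g_0(x)L((x-z)/h)$, give

$$E\Big\|\sum_t\pi_tg_0(Z_t)U_t\Big\|^2\le \frac{Cna^{2s}}{Th^q}.$$

It therefore suffices to prove (A.3) with $g$ in place of $e$.

On $\mathcal E$, Lemma 2 gives, whenever $\pi_t\ne0$,

$$g(Z_t)=\sum_Sa^{-q}\int_BP_S\Big(\frac{y-Z_t}a\Big)D_Sg(y)\,dy. \tag{A.4}$$

Put $\phi_{S,y}(x)=L((x-z)/h)P_S((y-x)/a)$. Multiplying (A.4) by $\pi_tU_t$ and summing, we obtain

$$\sum_t\pi_tg(Z_t)U_t=\sum_S\int_BA_S(y)\,D_Sg(y)\,dy,\qquad A_S(y)=\frac1{Ta^qh^q}\sum_t\phi_{S,y}(Z_t)U_t .$$

The function $\phi_{S,y}$ is nonrandom and bounded, and vanishes outside a subset of $B$ of volume at most $Cb$. By Assumptions 2 and 10 and Lemma 1,

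$$E\|A_S(y)\|^2\le \frac{Cnb}{T(a^qh^q)^2}.$$

Now use (A.2), the Cauchy–Schwarz inequality at each $y$, and (A.1):

$$E\Big\{1_{\mathcal E}\Big\|\sum_t\pi_tg(Z_t)U_t\Big\|\Big\}
\le C\sum_S\int_B\{E\|A_S(y)\|^2\,EG(y)^2\}^{1/2}dy
\le C\Big(\frac n{Tb}\Big)^{1/2}(Ta^q)^{-1/2}.$$

The last step uses $|B|\,b\le Ca^qh^q$. This proves the first part of (A.3).

For the second part, note that $|P_S|\le P_\emptyset$ and that $P_\emptyset$ is a probability density. Squaring (A.4) and applying Jensen's inequality gives, on $\mathcal E$,

$$\sum_t|\pi_t|g(Z_t)^2\le C\int_BH(y)G(y)^2dy,\qquad H(y)=\frac1{Ta^qh^q}\sum_t|\phi_{\emptyset,y}(Z_t)| .$$

We have both $H(y)\le Ch^{-q}\hat f^+(y)$ and $H(y)\le a^{-q}\Pi$. Hence $H(y)\le C(1+\Pi)/|B|$ on $\mathcal E$. Since $|B|^{-1}\int_BG^2=O_p((Ta^q)^{-1})$ by (A.1), this completes (A.3).

Next, (1) gives $\hat U_t=U_t-d-e(Z_t)1_n$, where $d$ has elements $\bar U_{iA}-\bar U_{AA}$. Inequality (B.1) below and Assumptions 1, 2 and 10 yield $E\bar U_{iA}^2\le C/T$ for every $i$. By Jensen's inequality the same bound holds for $\bar U_{AA}$, so $E\|d\|^2\le Cn/T$. Expanding the outer product,

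$$\begin{aligned}\Big\|\sum_t\pi_t(\hat U_t\hat U_t'-U_tU_t')\Big\|\le{}&2\|d\|\,\Big\|\sum_t\pi_tU_t\Big\|+2n^{1/2}\Big\|\sum_t\pi_te(Z_t)U_t\Big\|\\&+2\Pi\|d\|^2+2n\sum_t|\pi_t|e(Z_t)^2 .\end{aligned}$$

Lemma 1 and Assumptions 2 and 3 give $E\|\sum_t\pi_tU_t\|^2\le Cn/(Th^q)$ and $\sum_t\pi_t\to_pf(z)>0$. Also $T^{-1/2}\le\rho$ and $(Tb)^{-1/2}\le\rho+(Th^q)^{-1/2}$. Thus (2) follows from (A.3).

Finally, $\sum_t\pi_t\{U_{it}U_{jt}-\omega_{ij}(z)\}$ has variance at most $C/(Th^q)$, by Lemma 1 and Assumptions 5 and 10. Its mean is

$$\int L(u)\{\omega_{ij}(z+hu)-\omega_{ij}(z)\}f(z+hu)\,du,$$

which is $O(h^p)$ uniformly in $i,j$ by Taylor's theorem and Assumption 11. Summing the second moments over $i,j\in\mathcal I$ gives

$$\|\tilde\Omega_{\mathcal I}-\Omega_{\mathcal I}\|=O_p\big(n\{h^p+(Th^q)^{-1/2}\}\big).$$

Together with (2) and $\rho\to0$ this proves (3), of which the remaining assertions are special cases. ∎

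**Proof of Theorem 2.** Put $\eta=\|\hat\Omega-\Omega\|/c$, so that $\eta=O_p(NR)=o_p(1)$. In the ordering of symmetric matrices,

$$(1-\eta)\Omega\le\hat\Omega\le(1+\eta)\Omega .$$

On the event $\eta\le1/2$, therefore, $\hat\Omega$ is positive definite, and $\hat v/v$ and $\hat v^*/v^*$ lie in $[1-\eta,1+\eta]$.

Let $\delta=\hat w-w$. Then $\delta'1_N=0$, while $\hat\Omega\hat w$ and $\Omega w$ are multiples of $1_N$. On the same event,

$$\tfrac c2\|\delta\|^2\le\delta'\hat\Omega\delta=-\delta'(\hat\Omega-\Omega)w\le c\eta\|\delta\|\|w\|,$$

so $\|\delta\|\le2\eta\|w\|$. Using $\delta'1_N=0$ again,

$$\hat m^*(z)-\tilde m^*(z)=\delta'\Big\{\lambda+\frac1{Ta^q\hat f(z)}\sum_tK\Big(\frac{Z_t-z}a\Big)U_{\cdot t}\Big\}.$$

By Assumption 2, Lemmas 1 and 3(i), and (A.2), the second term in braces has norm $O_p((N/(Ta^q))^{1/2})$. This proves (5), and the last two assertions follow by substitution. ∎

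## Appendix B. Lemmas

Assumptions 1–12 are in force. We quote two inequalities for a stationary real sequence $X_t$ with strong mixing coefficients at most $\alpha(j)$, taking $\alpha(0)=1$. Write $\Gamma=\sum_{j\ge0}|\mathrm{Cov}(X_1,X_{1+j})|$.

The first is due to Davydov (1968):

$$|\mathrm{Cov}(X_1,X_{1+j})|\le12\,\alpha(j)^{1-2/\mu}(E|X_1|^\mu)^{2/\mu}. \tag{B.1}$$

The second is the bounded case of Rio (2017, Theorem 6.3). If $EX_t=0$, $|X_t|\le M$ and $\tau>2$, then, with $C_\tau$ depending only on $\tau$,

$$E\Big|\sum_{t=1}^TX_t\Big|^\tau\le C_\tau\Big\{(T\Gamma)^{\tau/2}+TM^\tau\sum_{j\ge0}(j+1)^{\tau-2}\alpha(j)\Big\}. \tag{B.2}$$

Lemma 1 is the familiar separation of short and long lags, as in Robinson (1983).

**Lemma 1.** *Let $X_t=\phi(Z_t)V_t$, where $V_t=V(Z_t,U_{\cdot t})$ and the functions $\phi,V$ are nonrandom. Suppose that, for some $0<\epsilon\le1$,*

$$|\phi|\le C,\qquad \int|\phi|\le C\epsilon,\qquad E\{|\phi(Z_t)||V_t|^\mu\}\le C\epsilon .$$

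*Then $\Gamma\le C\epsilon$, and hence $\mathrm{Var}(\sum_{t=1}^TX_t)\le CT\epsilon$.*

**Proof.** Put $\gamma=1-2/\mu$ and $\phi_t=\phi(Z_t)$. By Assumption 8, $E|\phi_1|\le C\epsilon$, and $E|\phi_1\phi_{1+j}|\le C\epsilon^2$ for $j\ge1$. Hölder's inequality with weight $|\phi_1|$ gives $E|X_1|+EX_1^2\le C\epsilon$. With weight $|\phi_1\phi_{1+j}|$ and exponents $\mu,\mu,1/\gamma$, it gives

$$E|X_1X_{1+j}|\le C\epsilon^{2/\mu}\epsilon^{2\gamma}=C\epsilon^{1+\gamma}.$$

Thus for $j\ge1$ the absolute covariance at lag $j$ is at most $C\epsilon^{1+\gamma}$. By (B.1) it is also at most $C\epsilon^{1-\gamma}\alpha(j)^\gamma$. Use the first bound for $j<J=\lceil\epsilon^{-\gamma}\rceil$ and the second for $j\ge J$. Assumption 1 gives

$$\Gamma\le C(\epsilon+J\epsilon^{1+\gamma}+\epsilon^{1-\gamma}/J)\le C\epsilon .\qquad∎$$

The next lemma is an elementary Sobolev-type integral representation. To allow for corners in $k$, call $F$ *regular* on a cube if the $D_SF$ have bounded measurable versions with the following property: for $j\notin S$, along every line parallel to the $j$th axis, $D_SF$ is an indefinite integral of $a^{-1}D_{S\cup\{j\}}F$.

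A product of Lipschitz functions of the separate coordinates is regular. By the product and chain rules for Lipschitz functions of one variable, regularity is preserved by sums, by products, and by reciprocals of functions bounded away from zero, with the usual formulae for the derivatives. Thus $\hat f$, $\hat f^+$ and $\hat r$ are regular, and by Fubini's theorem so are their expectations. No coordinate is ever differentiated twice.

**Lemma 2.** *If $F$ is regular on $x+[0,a]^q$, then*

$$F(x)=\sum_Sa^{-q}\int P_S\Big(\frac{y-x}a\Big)D_SF(y)\,dy .$$

**Proof.** For $q=1$, the substitution $y=x+au$ turns the right side into

$$\int_0^1\frac{d}{du}\{(u-1)F(x+au)\}\,du=F(x).$$

For general $q$, apply this identity to each coordinate in turn. ∎

Let $B_1=B+[0,a]^q$. Like $B$, this cube shrinks to $z$.

**Lemma 3.** *Uniformly in $y\in B_1$:*

*(i) $E\{K^+((Z_t-y)/a)|V_t|^\mu\}\le Ca^q$ for $V_t=1$, $U_{it}$ and $\bar Y_{At}$;*

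*(ii) $\|Df_a(y)\|+\|Dr_a(y)\|+E\hat f^+(y)\le C$ and $EG(y)^2\le C/(Ta^q)$;*

*(iii) $f_a(y)\to f(z)$ and $|g_0(y)|\le Ca^s$.*

**Proof.** (i) By convexity it suffices to treat $V_t=1$, $U_{it}$ and $m(Z_t)$. The function $f(x)E(|V_t|^\mu\mid Z_t=x)$ is bounded on the neighbourhood in Assumption 10, so that neighbourhood contributes at most $Ca^q\int K^+$. If $\nu<q$, the same argument covers all of $\mathbb R^q$. If $\nu\ge q$, then outside the neighbourhood $K^+((x-y)/a)\le Ca^\nu\le Ca^q$, and we use $E|V_t|^\mu\le C$.

(ii) By Assumption 9 and the definition of $K^+$, with derivatives taken in $y$,

$$\Big|D_SK\Big(\frac{x-y}a\Big)\Big|+\Big|D_SK^+\Big(\frac{x-y}a\Big)\Big|\le CK^+\Big(\frac{x-y}a\Big). \tag{B.3}$$

The first bound now follows from (i) and $|V_t|\le1+|V_t|^\mu$. The second follows from (i) and Lemma 1 with $\epsilon=a^q$.

(iii) The first statement follows from $f_a(y)=\int K(u)f(y+au)\,du$ by dominated convergence. By Assumption 2,

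$$f_a(y)g_0(y)=\int K(u)\{m(y+au)-m(y)\}f(y+au)\,du .$$

As a function of $\xi\in\mathbb R^q$, $\{m(y+\xi)-m(y)\}f(y+\xi)$ is within $C\|\xi\|^s$ of a polynomial of degree less than $s$ that has bounded coefficients and no constant term. For $\|\xi\|\le1$ this follows by multiplying the Taylor expansions of $m$ and $f$. For $\|\xi\|>1$ the function and the polynomial are each $O(\|\xi\|^s)$, by Assumption 4 and boundedness of $f$. By Assumption 6 the polynomial contributes zero to the integral, and the remainder contributes at most $Ca^s\int\|u\|^s|K(u)|\,du\le Ca^s$. ∎

**Lemma 4.** *There are events $\mathcal E$, with $P(\mathcal E)\to1$, on which $g$ is regular on $B$ and (A.2) holds for all $y\in B$.*

**Proof.** Let $F$ be either $\hat f-f_a$ or $\hat f^+-E\hat f^+$. By Assumption 12 we can choose $\tau>2$ with

$$\frac{1+\theta}{1-\theta}<\tau<\kappa+1 .$$

The series in (B.2) then converges. By (B.2), (B.3) and Lemma 1, for $y\in B_1$,

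$$E\|DF(y)\|^\tau\le C\{(Ta^q)^{-\tau/2}+T(Ta^q)^{-\tau}\}.$$

Lemma 2 and Jensen's inequality give $\sup_B|F|^\tau\le Ca^{-q}\int_{B_1}\|DF\|^\tau$. Since $a^q\ge T^{-\theta}$ and $(1-\theta)\tau>1+\theta>2\theta$,

$$E\sup_B|F|^\tau\le C\{T^{\theta-(1-\theta)\tau/2}+T^{1+\theta-(1-\theta)\tau}\}\to0 .$$

Let $\mathcal E$ be the event that $\sup_B|F|\le f(z)/4$ for both choices of $F$. Then $P(\mathcal E)\to1$, and by Lemma 3 we have $\hat f\ge f(z)/2$ and $\hat f^+\le C$ throughout $B$ on $\mathcal E$.

On $\mathcal E$, (B.3) also gives $\|D\hat f\|\le C\hat f^+\le C$, whence $\|D(1/\hat f)\|\le C$ on $B$. In the same way Lemma 3 gives $\|Dm_a\|\le C$. Finally,

$$g=\frac{(\hat r-r_a)-m_a(\hat f-f_a)}{\hat f},$$

so $g$ is regular on $B$, and the product rule yields $\|Dg\|\le CG$ there. ∎

## References

Andrews, D.W.K., 1991. An empirical process central limit theorem for dependent non-identically distributed random variables. J. Multivariate Anal. 38, 187–203.

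Beutner, E., Zähle, H., 2014. Continuous mapping approach to the asymptotics of U- and V-statistics. Bernoulli 20, 846–877.

Davydov, Yu.A., 1968. Convergence of distributions generated by stationary stochastic processes. Theory Probab. Appl. 13, 691–696.

Fan, J., Yao, Q., 1998. Efficient estimation of conditional variance functions in stochastic regression. Biometrika 85, 645–660.

Hansen, B.E., 1996. Stochastic equicontinuity for unbounded dependent heterogeneous arrays. Econometric Theory 12, 347–359.

Hansen, B.E., 2008. Uniform convergence rates for kernel estimation with dependent data. Econometric Theory 24, 726–748.

Lee, J., Robinson, P.M., 2015. Panel nonparametric regression with fixed effects. J. Econometrics 188, 346–362.

Rio, E., 2017. Asymptotic Theory of Weakly Dependent Random Processes. Springer, Berlin.

Robinson, P.M., 1983. Nonparametric estimators for time series. J. Time Ser. Anal. 4, 185–207.

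Robinson, P.M., 2012. Nonparametric trending regression with cross-sectional dependence. J. Econometrics 169, 4–14.

Shen, Y., Han, F., Witten, D., 2020. Exponential inequalities for dependent V-statistics via random Fourier features. arXiv:2001.01297.

Zhou, Z., 2014. Inference of weighted V-statistics for nonstationary time series and its applications. Ann. Statist. 42, 87–114.
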